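# Linear Speedup for Product-Aligned Federated LoRA without Synchronizing the Factors

Claude

*Autonomous unpublished manuscript*

## Abstract

Product-aligned federated LoRA lets each client keep its own low-rank factors and couples the clients only through a penalty on their products. The existing guarantee, due to Jeon et al. (2026), is an $\mathcal O((T\tau)^{-1/2})$ bound on the squared gradients of the local penalized objectives after $T$ rounds of $\tau$ steps. It does not improve with the number of clients, grows as $\lambda^{5/2}$ in the penalty weight, and does not show that the global adapter is stationary. We remove these limitations by applying momentum to the task gradient alone, at no communication cost. With $K$ active clients per round, the global adapter approaches stationarity for the global loss at rate $\mathcal O((KT\tau)^{-1/2})$, up to lower-order terms. Local ranks may differ, and no singular value is assumed to be bounded below. For the original local criterion, we obtain a leading term independent of $\lambda$ and no participation floor. We also derive the bounded-factor hypothesis, with high probability, for losses with bounded sublevel sets, and give a lower bound of the same order for methods whose output stays away from zero.

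## 1 Introduction

Federated learning trains a model on data that remain with their owners (McMahan et al., 2017). Low-Rank Adaptation (LoRA) makes this affordable for large models by training a product $BA$ of two thin matrices on top of frozen weights (Hu et al., 2022). Since a product has many factorizations, a server cannot in general combine the clients' updates by combining their factors.

FedPA-LoRA (Jeon et al., 2026) avoids this difficulty by never overwriting the local factors. Each client penalizes the distance between its product and a global reference, and the server updates that reference by a truncated SVD of the average product. The main theorem of that paper bounds the factor gradients of the local penalized objectives. It leaves open whether the server's output approaches a stationary point of the global loss, and whether more clients make it do so faster.

The usual proof of linear speedup follows the average of the local parameters, in which independent noises cancel. Here that average is not meaningful, since the factors may be far apart or have different shapes. The truncated SVD is also discontinuous, and training starts at $B=0$, a singular point of the set of low-rank matrices.

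**Contributions.** We analyze FedPA-LoRA with momentum on the task gradient. Under partial participation, the server reuses the last upload of each idle client.

- We strengthen the bound of Jeon et al. on their own criterion. The leading term no longer depends on $\lambda$, bounded variance replaces bounded stochastic gradients, and partial participation causes no error floor (Theorem 1(i)).
- We prove the rate $\mathcal O((KT\tau)^{-1/2})$ for the global adapter, under assumptions implied by theirs (Theorem 1(ii) and Proposition 1). After a final local phase, their criterion attains this rate too (Corollary 1).
- We show that an inexpensive projection keeps the factors bounded when the loss has bounded sublevel sets (Theorem 2), and we give a lower bound of order $(KT\tau)^{-1/2}$ (Proposition 2).

## 2 Related Work

### 2.1 Convergence of Federated LoRA

***(i)* Preserved factors.** The closest result is Theorem 1 of Jeon et al. (2026). Its extension to $K$ of $N$ clients contains a term proportional to $\lambda(N-K)/(\eta K\tau)$, which increases as the step size $\eta$ decreases. ***(ii)* Shared factors.** When all clients restart from common parameters, linear speedup is classical (Karimireddy et al., 2020). CFLoRA (Ma et al., 2026) obtains an $\mathcal O(T^{-1/2})$ rate in this setting, with a client-sampling contribution to the leading term and a surrogate objective for unequal ranks. The bounds of Xia et al. (2026) and Xu et al. (2026) contain truncation or drift terms. The tangent-space guarantee of arXiv:2612.17976 assumes full participation and singular values bounded below. ***(iii)* Unbounded factors.** Mu and Klabjan (2025) and Wang et al. (2026) analyze a single machine without a bound on the factors, at slower rates.

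### 2.2 Penalty Methods and Momentum

Quadratic coupling of persistent local models appears in elastic averaging (Zhang et al., 2015) and in personalized learning (Hanzely and Richtárik, 2020). We take our gradient estimator from Lu et al. (2024), who apply momentum to a stochastic objective and differentiate the penalty exactly, on one machine and under an assumed error bound. Our momentum-tracking estimate is of the kind used by Ghadimi et al. (2020). Reusing stored updates follows Defazio et al. (2014) and Gu et al. (2021). Theorem 2 uses the balancedness invariant of Du et al. (2018).

**Our work.** Two arguments give the speedup. A summation by parts shows that the client-specific noise acts only through the disagreement between products. An error bound, valid also at rank-deficient points, shows that this disagreement is small.

## 3 Motivating Example

Local stationarity does not imply global stationarity. Take scalar factors, and let every client loss equal $F(x)=-x$ on $[0,N/\lambda]$. Give client 1 zero factors and every other client the product $N/\lambda$. The reference is then $Z=(N-1)/\lambda$. Every local penalized objective has zero factor gradient, yet $|F'(Z)Z|=(N-1)/\lambda$.

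To certify global accuracy $\varepsilon$ from local gradients, one therefore needs $\lambda$ of order at least $1/\varepsilon$. The bound of Jeon et al. is of order $\sqrt{\lambda^5/(T\tau)}$ for large $\lambda$, so it then reaches $\varepsilon^2$ only when $T\tau$ is of order $\varepsilon^{-9}$. For small $\varepsilon$, our analysis needs $T\tau=\mathcal O(\varepsilon^{-4}/K)$.

## 4 Proposed Method: FedPA-LoRA with Task Momentum

Client $i\in\{1,\dots,N\}$ holds $V_i=(B_i,A_i)\in\mathbb R^{d\times r_i}\times\mathbb R^{r_i\times d}$, with product $X_i=B_iA_i$. We absorb the frozen weights into its loss $f_i(X)$. Write $\operatorname{avg}_i=N^{-1}\sum_{i=1}^N$ and $F=\operatorname{avg}_if_i$. Norms are Frobenius norms, $\|V\|^2=\|B\|^2+\|A\|^2$, and $\lesssim$ hides only absolute constants.

The derivative of the product map and its adjoint are
$$J_Vu=u_BA+Bu_A,\qquad J_V^*H=(HA^\top,B^\top H).$$
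In round $t$, the local objective is
$$\mathcal L_i^{(t)}=f_i(X_i)+\tfrac\lambda2\|X_i-X_g^{(t-1)}\|^2 .$$
Initially $B_i=0$ and $X_g^{(0)}=0$. Let $C_0=\max_i\|V_i^{(0)}\|$.

### 4.1 Local Updates

Each round has a uniformly random set $\mathcal S_t$ of $K$ active clients, and we put $p=K/N$. Client $i$ keeps a buffer $m_i$, initially zero, of the same shape as $V_i$. An active client repeats the following $\tau$ times:
$$
\begin{aligned}
V_i&\leftarrow V_i-\eta\big[\Pi_{V_i}m_i+\lambda J_{V_i}^*(X_i-X_g^{(t-1)})\big],\\
m_i&\leftarrow(1-\beta)m_i+\beta J_{V_i}^*\nabla f_i(X_i;\xi).
\end{aligned}\tag{1}
$$
The second line uses the ordinary LoRA gradient at the updated factors, on a fresh mini-batch $\xi$. Both $V_i$ and $m_i$ persist across rounds.

Except in Theorem 2, $\Pi_V$ may be the identity. All upper bounds also allow it to be the orthogonal projection onto
$$\mathcal H_V=\{u:\ B^\top u_B+u_B^\top B=Au_A^\top+u_AA^\top\},$$
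which requires solving one $r_i\times r_i$ Lyapunov equation. In both cases $\Pi_VJ_V^*=J_V^*$.

### 4.2 Product-Space Aggregation

The server sets $X_g^{(t)}$ to a rank-$R$ truncated SVD of $\operatorname{avg}_iX_i^{(t)}$, using stored factors for idle clients. The local ranks $r_i$ are arbitrary, while the reference rank $R$ is common. For $K=N$, this is Algorithm 1 of Jeon et al. with exact reconstruction and with (1) as its local optimizer.

### 4.3 Convergence Analysis

**Assumption 1 (Losses).** Each $f_i$ is $L$-smooth and $G$-Lipschitz, and $F\ge F^\star$.

**Assumption 2 (Stochastic gradients).** Stochastic gradients are unbiased with variance at most $\sigma^2$. All mini-batch draws and active sets are mutually independent. Enlarging $G$ if necessary, we take $\sigma\le G$.

**Assumption 3 (Bounded factors).** Almost surely, $\|V_i\|\le C$ at every step.

Where needed, $\sigma_\infty$ denotes an almost-sure bound on the norm of the gradient noise. The assumptions of Jeon et al. give these conditions with $G=\max\{G_f,L_c\}$, $\sigma_\infty=2G$ and $C^2=C_A^2+C_B^2$. Set
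$$\ell=LC^2+3G,\qquad \Lambda=\ell+2\lambda C^2,\qquad \beta=2\eta\ell,\qquad \kappa=\frac{NR\ell^2}{\lambda},$$
$$D=F(0)-F^\star+GC_0^2+G^2/L .$$

We use three criteria. The *local residual* is
$$\mathcal R=\frac1{KT\tau}\,\mathbb E\sum_{t=1}^T\sum_{i\in\mathcal S_t}\sum_{k=0}^{\tau-1}\big\|\nabla_V\mathcal L_i^{(t)}(V_i^{(t,k)})\big\|^2 ,$$
where $V_i^{(t,k)}$ is the iterate before local step $k$. This is the quantity bounded by Jeon et al.

The *consensus residual* after round $t$ is
$$\mathcal C^{(t)}=\min_{\Xi}\ \operatorname{avg}_i\Big\|J_{V_i^{(t)}}^*\big(\nabla f_i(X_i^{(t)})+\lambda(X_i^{(t)}-X_g^{(t)})+\Xi_i\big)\Big\|^2,$$
where $\sum_i\Xi_i=0$ and $\operatorname{avg}_i\|\Xi_i\|^2\le4G^2$. The $\Xi_i$ act as multipliers for the constraint that all products agree. If the clients hold identical factors of rank at most $R$, as at the usual initialization, then $\mathcal C^{(t)}$ is exactly the squared factor gradient of $F$. This follows from Jensen's inequality and the choice $\Xi_i=\nabla F-\nabla f_i$.

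The *global residual* involves neither $\lambda$ nor the local models:
$$\mathcal G(Z)=\|\nabla F(Z)Z^\top\|^2+\|Z^\top\nabla F(Z)\|^2 .$$
It vanishes exactly when $Z$ is stationary for $F$ among matrices of the same rank. If $s$ is the smallest nonzero singular value of $Z$, the squared Riemannian gradient is at most $\mathcal G(Z)/s^2$.

**Theorem 1 (Convergence with linear speedup).** *Let Assumptions 1–3 hold.*

*(i) If $\eta\Lambda\le1/4$, then*
$$\mathcal R\le\frac{10\,GC^2}{p\eta T\tau}+40\,\eta\ell C^2\sigma^2 .$$

*(ii) If $\eta\tau\Lambda\le1/4$, $\beta\sigma_\infty\le G$ and $\lambda\ge NR\ell/C^2$, then*
$$\frac1T\sum_{t=0}^{T-1}\mathbb E\,\mathcal C^{(t)}\lesssim\mathcal E:=\frac{D}{p\eta T\tau}+\frac{\eta\ell C^2\sigma^2}{N}+\frac{\kappa^2}{C^2}.$$

Optimizing $\eta$ in part (i) gives, for every $\lambda$, $T$ and $\tau$,
$$\mathcal R\lesssim C^2\sigma\sqrt{\frac{G\ell}{pT\tau}}+\frac{\Lambda GC^2}{pT\tau}.$$
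In part (ii), choose
$$\eta=\min\Big\{\sqrt{\tfrac{ND}{pT\tau\ell C^2\sigma^2}},\ \tfrac1\tau\big(\tfrac{D}{pTN^2R^2\ell^4C^2}\big)^{1/3},\ \tfrac1{16NR\ell\tau},\ \tfrac{G}{2\ell\sigma_\infty}\Big\},\qquad\lambda=\tfrac1{16\eta\tau C^2}.\tag{2}$$
The three conditions then hold. Substitution gives $p\eta T\tau\,\mathcal E\lesssim D$ and
$$\mathcal E\lesssim C\sigma\sqrt{\frac{\ell D}{KT\tau}}+\Big(\frac{NR\ell^2CD}{pT}\Big)^{2/3}+\frac{\ell D}{pT}\Big(NR+\frac{\sigma_\infty}{G\tau}\Big).\tag{3}$$
The leading term depends on $N$, $K$, $T$ and $\tau$ only through the total number $KT\tau$ of stochastic gradients.

**Proposition 1 (Global LoRA stationarity).** *Under Assumption 1, whenever $\max_i\|V_i^{(t)}\|\le C$,*
$$\mathcal G(X_g^{(t)})\le2\big(9C\sqrt{\mathcal C^{(t)}}+99\kappa\big)^2 .$$
*Under the conditions of Theorem 1(ii), it follows that $T^{-1}\sum_{t<T}\mathbb E\,\mathcal G(X_g^{(t)})\lesssim C^2\mathcal E$.*

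The first inequality is deterministic and holds for any local optimizer. Section 3 shows that its dependence on $N/\lambda$ is necessary.

**Corollary 1 (Local adapters).** *Under the conditions of Theorem 1(ii), stop after a uniformly random round in $\{0,\dots,T-1\}$ and fix the reference. Let each client reset its buffer to the mean of $\lceil pT\tau\rceil$ fresh factor gradients of $f_i$, and take $\lceil pT\tau\rceil$ steps of (1) with parameters $\eta/N$ and $\beta/N$. If Assumption 3 also holds in this phase, its local residual satisfies*
$$\mathcal R'\lesssim\mathcal E\Big[1+\frac ND\Big(C\sqrt{\mathcal E}+\frac{C^2\sigma^2}{\ell pT\tau}\Big)\Big].$$

Under (2), the bracket tends to one as $T\to\infty$. One run thus makes both the global adapter and the local adapters stationary at rate $(KT\tau)^{-1/2}$.

Assumption 3 concerns the trajectory. It can be replaced by a condition on the loss.

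**Theorem 2 (Convergence without assuming bounded factors).** *Let Assumptions 1 and 2 hold with $\sigma_\infty=2G$. Suppose that $F$ has bounded sublevel sets on the matrices of rank at most $R$, and let $\Pi_V$ project onto $\mathcal H_V$. For every $\alpha\in(0,1)$ there is a constant $C$, depending only on $\alpha,L,G,D,C_0,\max_ir_i$ and those sublevel sets, with the following property. Under (2), there is an event $\Omega$ of probability at least $1-\alpha$ on which all factor norms stay below $C$, and*
$$\frac1T\sum_{t=0}^{T-1}\mathbb E\Big[\mathbf 1_\Omega\big(\mathcal C^{(t)}+C^{-2}\mathcal G(X_g^{(t)})\big)\Big]\lesssim\mathcal E .$$

Since $\mathcal G(0)=0$, any lower bound must exclude outputs near zero.

**Proposition 2 (Lower bound).** *Fix $\rho\ge1$. For every sufficiently large $Q$ there is a dimension $d$ with the following property. Consider any randomized algorithm that makes $Q$ stochastic gradient queries in $\{\|X\|\le\rho\}$ and returns $Z$ in this ball with $\|Z\|_{\rm op}\ge1$. There is an instance satisfying Assumptions 1 and 2, with $\sigma=1$, $\sigma_\infty=\mathcal O(Q^{1/4})$ and $L,G,F(0)-F^\star=\mathcal O_\rho(1)$, on which $\mathbb E\,\mathcal G(Z)\ge c_\rho Q^{-1/2}$, where $c_\rho>0$ depends only on $\rho$.*

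For $Q=KT\tau$, this value of $\sigma_\infty$ contributes only $\mathcal O(T^{-3/4})$ to (3). The upper and lower bounds therefore have the same leading order for this class of noise.

## 5 Conclusion

Product-aligned federated LoRA attains linear speedup for its global adapter even though the local factors are never synchronized. Our proof requires task momentum and a common reference rank, and we leave the speedup for plain SGD open. The first term of (3) dominates only for large $T$, of order $N^7\tau^3$ under full participation with the other constants fixed. We do not claim that this threshold is sharp, or that Proposition 2 holds with constant $\sigma_\infty$. We have not evaluated the method experimentally.

## References

- Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. *Mathematical Programming*, 2023.
- A. Defazio, T. Caetano, J. Domke. Finito: A faster, permutable incremental gradient method for big data problems. *ICML*, 2014.
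- S. Du, W. Hu, J. Lee. Algorithmic regularization in learning deep homogeneous models: Layers are automatically balanced. *NeurIPS*, 2018.
- S. Ghadimi, A. Ruszczyński, M. Wang. A single timescale stochastic approximation method for nested stochastic optimization. *SIAM Journal on Optimization*, 2020.
- X. Gu, K. Huang, J. Zhang, L. Huang. Fast federated learning in the presence of arbitrary device unavailability. *NeurIPS*, 2021.
- F. Hanzely, P. Richtárik. Federated learning of a mixture of global and local models. arXiv:2002.05516, 2020.
- E. Hu et al. LoRA: Low-rank adaptation of large language models. *ICLR*, 2022.
- J. Jeon, R. E. Ali, D. Kwon, M. Her, J. Kim, J. So. FedPA-LoRA: Product-aligned framework for mitigating aggregation and initialization errors in heterogeneous federated LoRA. arXiv:2608.15381, 2026.
- S. P. Karimireddy et al. SCAFFOLD: Stochastic controlled averaging for federated learning. *ICML*, 2020.
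- Z. Lu, S. Mei, Y. Xiao. Variance-reduced first-order methods for deterministically constrained stochastic nonconvex optimization with strong convergence guarantees. arXiv:2409.09906, 2024.
- Y. Ma, Q. Chen, Z. Fang, X. Chen, Y. Fang. CFLoRA: Federated fine-tuning of LLMs with complementary factors for error-free aggregation. arXiv:2609.33147, 2026.
- B. McMahan et al. Communication-efficient learning of deep networks from decentralized data. *AISTATS*, 2017.
- S. Mu, D. Klabjan. On the convergence rate of LoRA gradient descent. arXiv:2512.18248, 2025.
- R. Wang, C. Liu, J. C. S. Lui. On the convergence of stochastic low-rank adaptation. arXiv:2607.21975, 2026.
- Y. Xia, T. Jahani-Nezhad, M. Bakshi, R. Bitar. SeFoRA: Sketch-aggregated federated low-rank adaptation with heterogeneous client ranks. arXiv:2608.10144, 2026.
- X. Xu, B. Xiao, S. Qin, G. Feng, T. Q. S. Quek. Rethinking factor sharing in federated LoRA: A rank-aware adaptive approach. arXiv:2608.09742, 2026.
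- S. Zhang, A. Choromanska, Y. LeCun. Deep learning with elastic averaging SGD. *NeurIPS*, 2015.
- On the observability of heterogeneous federated LoRA under secure aggregation via tangent-space error feedback. arXiv:2612.17976, 2026.

# Appendices

- **A** proves Theorem 1, Proposition 1 and Corollary 1.
- **B** proves Theorem 2.
- **C** proves Proposition 2.

## A Convergence Analysis

### A.1 Preliminaries

**The product map.** The operator $J_V$ is linear in $V$, and $\|J_V\|_{\rm op}\le\|V\|$. Let $V$ and $V'=V+u$ have norm at most $C$ and products $X$ and $X'$. Then
$$X'-X=J_Vu+u_Bu_A=J_{(V+V')/2}\,u,\qquad\|u_Bu_A\|\le\tfrac12\|u\|^2,\qquad\|X'-X\|\le C\|u\|.\tag{4}$$
All local products, and hence all references, have norm at most $C^2/2$. Define
$$P^{(t)}=\operatorname{avg}_i\|X_i^{(t)}-X_g^{(t)}\|^2,\qquad\Psi^{(t)}=\operatorname{avg}_if_i(X_i^{(t)})+\tfrac\lambda2P^{(t)} .$$

**Time averages.** Index the local steps by $n=(t-1)\tau+k$, and let $n_0=(t-1)\tau$ be the first step of the current round. The state of an idle client is constant.

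To cover Theorem 2 as well, we work up to a random round $T_*\le T$. We require that $\{t\le T_*\}$ be determined before $\mathcal S_t$ is drawn, and that $\|V_i\|\le C$ through the end of round $T_*$. Under Assumption 3, take $T_*=T$. Put
$$\Gamma=p\eta T\tau,\qquad\mathbb A[y]=\frac1{KT\tau}\,\mathbb E\sum_{t\le T_*}\sum_{i\in\mathcal S_t}\sum_{n=n_0}^{n_0+\tau-1}y_{i,n}.$$
The functional $\mathbb A$ is an integral against a measure of mass at most one, so the Cauchy–Schwarz and Minkowski inequalities apply to it. If $y_{i,n}=y_i^{(t)}$ is determined before $\mathcal S_t$ is drawn, uniform sampling gives
$$\mathbb A[y]=\frac1T\,\mathbb E\sum_{t\le T_*}\operatorname{avg}_iy_i^{(t)}.\tag{5}$$

**Filtered noise.** Let $\nu_{i,n}$ be the weight-space gradient noise of step $n$. By the order of the updates in (1), all $V_{j,n+1}$ are determined before this noise is drawn. Let $\chi_{i,n}\in\{0,1\}$ also be determined before it is drawn, with $\chi_{i,n}=0$ after round $T_*$. We choose $\chi$ later.

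For the analysis only, define $\zeta_{i,0}=0$ and
$$\zeta_{i,n+1}=(1-\beta)\zeta_{i,n}+\beta\chi_{i,n}\nu_{i,n}\qquad(i\in\mathcal S_t),$$
with $\zeta_{i,n+1}=\zeta_{i,n}$ for idle clients. Let $\bar\zeta_n=\operatorname{avg}_i\zeta_{i,n}$.

Condition on all the active sets. The variables $\chi_{i,n}\nu_{i,n}$ are then pairwise orthogonal in $L^2$, across both indices. Their coefficients in $\zeta_{i,n}$ are deterministic, with squares summing to at most $\beta^2/(1-(1-\beta)^2)\le\beta$. Therefore
$$\mathbb A\|\zeta\|^2\le\beta\sigma^2,\qquad\mathbb E\|\bar\zeta_n\|^2\le\beta\sigma^2/N\quad\text{for every }n.\tag{6}$$

Dropping the client index, write $J_n=J_{V_n}$, $g_n=\nabla f_i(X_n)$, and
$$H_n=g_n+\zeta_n+\lambda(X_n-X_g^{(t-1)}),\qquad q_n=J_n^*H_n,\qquad b_n=m_n-J_n^*(g_n+\zeta_n).$$
An active step is $V_{n+1}=V_n-\eta v_n$, where $v_n=q_n+\Pi_{V_n}b_n$. Set $v_n=0$ for idle clients, and define
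$$\mathcal D=\mathbb A\big[\|v\|^2+\|b\|^2\big],\qquad\mathcal W=-\sum_{n<\tau T_*}\operatorname{avg}_i\langle\zeta_{i,n},X_{i,n+1}-X_{i,n}\rangle .$$
Bounded factors and finite variance make $\mathcal D$ finite.

### A.2 Preliminary Lemmas

**Lemma 1 (Product disagreement).** *If $\max_i\|V_i^{(t)}\|\le C$, then $\lambda P^{(t)}\le4C\sqrt{\mathcal C^{(t)}}+49\kappa$.*

*Proof.* Drop $t$ and assume $P>0$. Put $Z=X_g$, $E_i=X_i-Z$ and $\bar E=\operatorname{avg}_iE_i$. Since $Z$ is a truncated SVD of the average product,
$$\bar EZ^\top=0,\qquad Z^\top\bar E=0.\tag{7}$$
Take a minimizer $\Xi$ in the definition of $\mathcal C$, and let $h_i=\nabla f_i(X_i)+\Xi_i$. Then $(\operatorname{avg}_i\|h_i\|^2)^{1/2}\le3G\le\ell$.

Let $\theta=2\sqrt{NP}$, so that $\|E_i\|\le\theta/2$. Let $Z_\theta$ retain the singular components of $Z$ of size at least $\theta$. Write $Z_\theta^\dagger$ for its pseudoinverse and $U=ZZ_\theta^\dagger$ for the orthogonal projector onto its range. Consider the direction
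$$u_i=\big((I-U)B_i,\ A_iZ_\theta^\dagger E_i\big).$$
Since $\|Z_\theta^\dagger E_i\|_{\rm op}\le1/2$, we have $\|u_i\|\le C$. Substituting $X_i=Z+E_i$ gives
$$J_{V_i}u_i=(I-U)X_i+X_iZ_\theta^\dagger E_i=(I-U)Z+E_i+E_iZ_\theta^\dagger E_i .$$
The first term has norm at most $\sqrt R\,\theta$ and is orthogonal to $\bar E$ by (7). The last has norm at most $\|E_i\|/2$. Hence
$$\operatorname{avg}_i\langle E_i,J_{V_i}u_i\rangle\ge\tfrac12P,\qquad\big(\operatorname{avg}_i\|J_{V_i}u_i\|^2\big)^{1/2}\le\tfrac72\sqrt{NRP}.$$
It follows that
$$
\begin{aligned}
\tfrac12\lambda P&\le\operatorname{avg}_i\langle J_{V_i}^*(h_i+\lambda E_i),u_i\rangle-\operatorname{avg}_i\langle h_i,J_{V_i}u_i\rangle\\
&\le C\sqrt{\mathcal C}+\tfrac72\sqrt{\kappa\lambda P}\le C\sqrt{\mathcal C}+\tfrac14\lambda P+\tfrac{49}4\kappa .
\end{aligned}
$$
Rearranging proves the claim. $\square$

**Lemma 2 (Descent).** *If $\eta\Lambda\le1/4$ and $\|\zeta_{i,n}\|\le2G$ for all $i,n$, then*
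$$\mathbb E\Psi^{(T_*)}+\frac\Gamma5\mathcal D\le\Psi^{(0)}+\frac{\operatorname{avg}_i\mathbb E\|b_{i,0}\|^2}{\ell}+2\Gamma\beta C^2\sigma^2\,\mathbb A[1-\chi]+\mathbb E\mathcal W .$$
*This also holds when the run starts from the state after any round, with new buffers, and when the last aggregation is omitted.*

*Proof.* **One-step descent.** Consider an active step and let $u=-\eta v_n$. The local objective is $(L+\lambda)$-smooth in $X$, and $\|H_n\|\le3G+\lambda C^2$. By (4),
$$
\begin{aligned}
\mathcal L_i^{(t)}(V_{n+1})-\mathcal L_i^{(t)}(V_n)+\langle\zeta_n,X_{n+1}-X_n\rangle
&\le\langle H_n,X_{n+1}-X_n\rangle+\tfrac{L+\lambda}2C^2\|u\|^2\\
&\le\langle q_n,u\rangle+\tfrac\Lambda2\|u\|^2\\
&\le-\tfrac\eta2\|v_n\|^2+\eta\|b_n\|^2 .
\end{aligned}
$$
The last line uses $q_n=v_n-\Pi_{V_n}b_n$ and $\|b_n\|\|v_n\|\le\|b_n\|^2+\|v_n\|^2/4$.

**Telescoping over rounds.** As Jeon et al. observe, the truncated SVD minimizes $\operatorname{avg}_i\|X_i-Z\|^2$ over matrices $Z$ of rank at most $R$. Aggregation therefore cannot increase the joint objective. With $x=\mathbb A\|v\|^2$ and $y=\mathbb A\|b\|^2$, summation gives
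$$\mathbb E\Psi^{(T_*)}+\Gamma(x/2-y)\le\Psi^{(0)}+\mathbb E\mathcal W.\tag{8}$$

**Buffer error.** The recursions for $m$ and $\zeta$ give
$$b_{n+1}=(1-\beta)\big[b_n+J_n^*(g_n+\zeta_n)-J_{n+1}^*(g_{n+1}+\zeta_n)\big]+\beta(1-\chi_n)J_{n+1}^*\nu_n .$$
The difference of the two adjoint terms in the bracket has norm at most $(3G+LC^2)\|u\|=\beta\|v_n\|/2$. The final term has conditional mean zero. By convexity of the square, the expectation over $\nu_n$ satisfies
$$\mathbb E_{\nu_n}\|b_{n+1}\|^2\le(1-\beta)\|b_n\|^2+\tfrac\beta4\|v_n\|^2+\beta^2C^2\sigma^2(1-\chi_n).$$
Summing over the active steps of every client yields
$$y-\frac x4\le\frac{\operatorname{avg}_i\mathbb E\|b_{i,0}\|^2}{2\ell\Gamma}+\beta C^2\sigma^2\,\mathbb A[1-\chi].$$
Combine this with (8) and the identity $x/2-y=\mathcal D/5-\frac65(y-x/4)$. $\square$

At our initialization, $\Psi^{(0)}=F(0)$ and $\|b_{i,0}\|^2/\ell\le GC_0^2/3$.

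### A.3 Proof of Theorem 1

**Part (i).** Take $\chi\equiv0$. Then $\zeta=0$, $\mathcal W=0$ and $q_n=\nabla_V\mathcal L_i^{(t)}(V_n)$, so $\mathcal R\le2\mathcal D$. Lipschitz continuity gives $\Psi^{(T)}\ge F(0)-GC^2/2$. Since $C_0\le C$, Lemma 2 gives $\mathcal D\le5GC^2/\Gamma+10\beta C^2\sigma^2$, which proves the claim.

**Part (ii).** Up to round $T_*$, take $\chi_{i,n}=\mathbf 1\{\|\zeta_{i,n}\|\le G\}$. The condition $\beta\sigma_\infty\le G$ gives $\|\zeta_{i,n}\|\le2G$ by induction. Markov's inequality and (6) give $\mathbb A[1-\chi]\le\beta\sigma^2/G^2\le\beta$. Put
$$w=C\sigma\sqrt{\beta/N},\qquad\omega=\kappa/C,\qquad\overline{\mathcal C}=\frac1T\,\mathbb E\sum_{t\le T_*}\mathcal C^{(t-1)} .$$
The hypotheses imply
$$\eta\tau\le\frac1{8\lambda C^2}\le\frac1{8N\ell},\qquad\beta\tau CG\le\frac{\ell G}{4\lambda C}\le\frac\omega{12},\qquad\lambda\ge NL.\tag{9}$$
In particular, $2\beta C^2\sigma^2\mathbb A[1-\chi]\le\omega^2$.

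**Step 1: Residual at the start of a round.** Within a round, (4) gives
$$\|q_{n+1}-q_n\|\le\eta\|H_n\|\|v_n\|+C\|H_{n+1}-H_n\|\le\eta\Lambda\|v_n\|+C\|\zeta_{n+1}-\zeta_n\|.$$
Thus, for an active client and every step $n$ of the round,
$$\|q_{n_0}\|\le\|v_n\|+\|b_n\|+\sum_{j=n_0}^{n_0+\tau-1}\big(\eta\Lambda\|v_j\|+C\|\zeta_{j+1}-\zeta_j\|\big).$$
By (6), $\mathbb A\|\zeta_{n+1}-\zeta_n\|^2\le\beta^2(\sigma^2+\beta\sigma^2)\le2\beta^2G^2$. Minkowski's inequality and (9) give
$$\big(\mathbb A\|q_{n_0}\|^2\big)^{1/2}\le(\sqrt2+\eta\tau\Lambda)\sqrt{\mathcal D}+\sqrt2\,\beta\tau CG\le2\sqrt{\mathcal D}+\omega .$$
The choice $\Xi_i=\zeta_{i,n_0}-\bar\zeta_{n_0}$ is feasible for $\mathcal C^{(t-1)}$. Its $i$-th residual is $q_{i,n_0}-J_{i,n_0}^*\bar\zeta_{n_0}$. By (5) and (6),
$$\overline{\mathcal C}^{1/2}\le2\sqrt{\mathcal D}+\omega+w.\tag{10}$$

**Step 2: Disagreement within a round.** Let $\bar X_n=\operatorname{avg}_iX_{i,n}$ and $Y_{i,n}=X_{i,n}-\bar X_n$. The mean minimizes the average squared distance, so $\operatorname{avg}_i\|Y_{i,n_0}\|^2\le P^{(t-1)}$. Using (5), Lemma 1 and $1/\lambda\le C\omega/(N\ell^2)$, we obtain
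$$\mathbb A\|Y_{n_0}\|^2\le\frac{C^2\omega}{N\ell^2}\big(4\overline{\mathcal C}^{1/2}+49\omega\big).$$
During the round, an active product moves by at most $C\eta\sum_j\|v_{i,j}\|$. The mean $\bar X$ moves by at most the average of these bounds over the active clients. By (9),
$$\big(\mathbb A\|Y_{n+1}-Y_{n_0}\|^2\big)^{1/2}\le2C\eta\tau\sqrt{\mathcal D}\le\frac{C\sqrt{\mathcal D}}{4N\ell}.$$
Together with (10), these two estimates give
$$\big(\mathbb A\|Y_{n+1}\|^2\big)^{1/2}\lesssim\frac{C}{\sqrt N\,\ell}\big(\sqrt{\mathcal D}+\omega+w\big).\tag{11}$$

**Step 3: Summation by parts.** Let $n_*=\tau T_*$. Insert $X_{i,n}=\bar X_n+Y_{i,n}$ into $\mathcal W$ and sum the $Y$ terms by parts. Since $\zeta_{i,0}=0$,
$$\mathcal W=-\sum_{n<n_*}\langle\bar\zeta_n,\bar X_{n+1}-\bar X_n\rangle+\sum_{n<n_*}\operatorname{avg}_i\langle\zeta_{i,n+1}-\zeta_{i,n},Y_{i,n+1}\rangle-\operatorname{avg}_i\langle\zeta_{i,n_*},Y_{i,n_*}\rangle .$$

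The first term involves only the averaged noise. By (4) and (6), its expectation is at most
$$\Gamma C\,\mathbb A\big[\|\bar\zeta\|\|v\|\big]\le\Gamma w\sqrt{\mathcal D}.$$

In the second term, the increment is $\beta(\chi_{i,n}\nu_{i,n}-\zeta_{i,n})$ for active clients and zero otherwise. The quantities $\chi_{i,n}$, $Y_{i,n+1}$ and $\mathbf 1\{n<n_*,\,i\in\mathcal S_t\}$ are determined before $\nu_{i,n}$ is drawn. The part containing $\nu$ therefore has mean zero. By (6) and (11), the remaining expectation is
$$-2\ell\Gamma\,\mathbb A\langle\zeta_n,Y_{n+1}\rangle\le2\ell\Gamma\sigma\sqrt\beta\,\big(\mathbb A\|Y_{n+1}\|^2\big)^{1/2}\lesssim\Gamma w\big(\sqrt{\mathcal D}+\omega+w\big).$$

The third term is at most $2G\sqrt{P^{(T_*)}}\le\frac18\lambda P^{(T_*)}+8G^2/\lambda$.

**Step 4: Combining the bounds.** Lipschitz continuity and Young's inequality give
$$\Psi^{(T_*)}\ge F(X_g^{(T_*)})+\tfrac38\lambda P^{(T_*)}-2G^2/\lambda .$$
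Insert this and Step 3 into Lemma 2, and use $G^2/\lambda\le G^2/L$. For an absolute constant $c$,
$$\mathbb E\big[F(X_g^{(T_*)})-F^\star+\tfrac14\lambda P^{(T_*)}\big]+\tfrac\Gamma5\mathcal D\le10D+c\,\Gamma\big(w\sqrt{\mathcal D}+w^2+\omega^2\big).$$
Young's inequality absorbs $w\sqrt{\mathcal D}$ into the left side. Hence
$$\mathbb E\big[F(X_g^{(T_*)})-F^\star+\lambda P^{(T_*)}\big]+\Gamma\mathcal D\lesssim D+\Gamma(w^2+\omega^2)\lesssim\Gamma\mathcal E.\tag{12}$$
By (10), $\overline{\mathcal C}\lesssim\mathcal E$. Taking $T_*=T$ proves part (ii). $\square$

### A.4 Proof of Proposition 1

Use the notation of Lemma 1, and let $\bar h=\operatorname{avg}_ih_i=\operatorname{avg}_i\nabla f_i(X_i)$. By (7),
$$\operatorname{avg}_i(h_i+\lambda E_i)X_i^\top=\bar hZ^\top+\operatorname{avg}_ih_iE_i^\top+\lambda\operatorname{avg}_iE_iE_i^\top .$$
Since $X_i^\top=A_i^\top B_i^\top$, the left side has norm at most $C\sqrt{\mathcal C}$. The last two terms have norms at most $3G\sqrt P$ and $\lambda P$. Moreover, $\|\bar h-\nabla F(Z)\|\le L\sqrt P$ and $\|Z\|\le C^2/2$. By Young's inequality and Lemma 1,
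$$\|\nabla F(Z)Z^\top\|\le C\sqrt{\mathcal C}+\ell\sqrt P+\lambda P\le C\sqrt{\mathcal C}+2\lambda P+\tfrac\kappa4\le9C\sqrt{\mathcal C}+99\kappa .$$
Multiplying by $X_i^\top$ on the left gives the same bound for $\|Z^\top\nabla F(Z)\|$. The averaged statement follows from Theorem 1(ii) and $\kappa^2\le C^2\mathcal E$. $\square$

### A.5 Proof of Corollary 1

Let $Z$ be the fixed reference, and let $E_i=X_i-Z$ at the start of the final phase. By Lipschitz continuity, the local objective is everywhere at least $f_i(Z)-G^2/(2\lambda)$. Its initial value is at most $f_i(Z)+G\|E_i\|+\frac\lambda2\|E_i\|^2$. It can therefore decrease by at most $\lambda\|E_i\|^2+G^2/\lambda$. By Lemma 1 and Theorem 1(ii), the expected client average of this quantity is $\mathcal O(C\sqrt{\mathcal E})$.

Apply Lemma 2 to the phase as a single round, with all clients active, $\chi\equiv0$ and no aggregation. Its value of $\Gamma$ is at least $\Gamma/N$, and the new buffers satisfy $\mathbb E\|b_{i,0}\|^2\le C^2\sigma^2/(pT\tau)$. As in part (i),
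$$\mathcal R'\lesssim\frac N\Gamma\Big(C\sqrt{\mathcal E}+\frac{C^2\sigma^2}{\ell pT\tau}\Big)+\frac{\eta\ell C^2\sigma^2}N .$$
Now use $1/\Gamma\le\mathcal E/D$. $\square$

## B Proof of Theorem 2

**Stopping.** Take $C\ge2C_0$, to be fixed below. Let $T_*$ be the first $t$ with $\max_i\|V_i^{(t)}\|>C/2$, or $T$ if there is none. Every round $t\le T_*$ starts with factor norms at most $C/2$.

As long as all iterates so far have norm at most $C$, we have $\|m_i\|\le3GC$ and $\|v_i\|\le C\Lambda$. By induction over the steps, the factors move by at most $\eta\tau\Lambda C\le C/4$ in such a round. Thus $T_*$ meets the requirements of Appendix A.1.

Under (2) we have $\Gamma\mathcal E\lesssim D$. By (12), the nonnegative variable
$$\Theta=F(X_g^{(T_*)})-F^\star+\lambda P^{(T_*)}+\eta\sum_{n<\tau T_*}\operatorname{avg}_i\|v_{i,n}\|^2$$
satisfies $\mathbb E\Theta\le c_1D$ for an absolute constant $c_1$. Let $a=c_1D/\alpha$, which does not depend on $C$. By Markov's inequality, $\Omega=\{\Theta\le a\}$ has probability at least $1-\alpha$.

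**Bounded products.** Let
$$\rho=\sup\{\|Z\|:\ \operatorname{rank}Z\le R,\ F(Z)\le F^\star+a\}<\infty .$$
On $\Omega$, (9) gives $\|X_i^{(T_*)}\|\le\rho+\sqrt{Na/\lambda}\le\rho+\sqrt{a/L}$.

**Bounded imbalance.** Let $\Delta_i=A_iA_i^\top-B_i^\top B_i$. Every direction $v$ lies in $\mathcal H_V$, so the first-order change of $\Delta_i$ vanishes. One step changes it by $\eta^2(v_Av_A^\top-v_B^\top v_B)$, which has norm at most $\eta^2\|v\|^2$. On $\Omega$, (9) therefore gives
$$\|\Delta_i^{(T_*)}\|\le C_0^2+\eta Na\le C_0^2+a/G .$$

**Bounded factors.** The identity $\|A_iA_i^\top+B_i^\top B_i\|^2=\|\Delta_i\|^2+4\|X_i\|^2$ implies
$$\|V_i\|^2=\operatorname{tr}(A_iA_i^\top+B_i^\top B_i)\le\sqrt{r_i}\,\big(\|\Delta_i\|+2\|X_i\|\big).$$
Choose
$$C^2=4\max_i\sqrt{r_i}\,\big(C_0^2+a/G+2\rho+2\sqrt{a/L}\big).$$
On $\Omega$ we then have $\max_i\|V_i^{(T_*)}\|\le C/2$, which forces $T_*=T$. Consequently,
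$$\frac1T\sum_{t<T}\mathbb E\big[\mathbf 1_\Omega\,\mathcal C^{(t)}\big]\le\overline{\mathcal C}\lesssim\mathcal E .$$
Proposition 1 applies on $\Omega$ and gives the bound for $\mathcal G$. $\square$

## C Proof of Proposition 2

We use the following result of Arjevani et al. (2023, Theorem 3 and its construction). There is an absolute $c_0>0$ such that, for every sufficiently small $\varepsilon$, the following holds in a sufficiently large dimension $d$. For every randomized algorithm making at most $c_0\varepsilon^{-4}$ queries, there are a $1$-smooth $h:\mathbb R^d\to\mathbb R$ with $h(0)-\inf h\le1$ and an unbiased gradient oracle of variance at most one, on which the output $x$ satisfies $\mathbb E\|\nabla h(x)\|\ge\varepsilon$.

The noise of their oracle is $(z/\pi-1)$ times a vector of norm $\mathcal O(\varepsilon)$, where $z$ is Bernoulli with parameter $\pi=\Theta(\varepsilon^2)$. Its norm is therefore always $\mathcal O(1/\varepsilon)$.

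**Embedding.** Take $\varepsilon=(c_0/Q)^{1/4}$ and normalize $h(0)=0$. Smoothness and the gap bound give $\|\nabla h(0)\|\le\sqrt2$. Write $X=[x,\widetilde X]$, where $x$ is the first column, and give every client the loss
$$F(X)=\varphi(\|X\|^2)\big(h(x)+\tfrac12\|\widetilde X\|^2\big).$$
Here $\varphi$ is a fixed smooth cutoff, equal to one on $[0,\rho^2+1]$ and to zero beyond $\rho^2+2$. Then $L$, $G$ and $F(0)-F^\star$ are $\mathcal O_\rho(1)$.

Define the stochastic gradient by adding the oracle noise of $h$ to the first column of $\nabla F$. In the ball $\|X\|\le\rho$ we have $\nabla F=[\nabla h(x),\widetilde X]$, so each query is simulated by one query to $h$. The first column $x$ of the output $Z=[x,\widetilde X]$ therefore satisfies $\mathbb E\|\nabla h(x)\|\ge\varepsilon$.

**Comparing the criteria.** Let $\gamma=\sqrt{\mathcal G(Z)}$. The matrix $Z^\top\nabla F(Z)$ has $\widetilde X^\top\widetilde X$ as a block, so $\|\widetilde X\widetilde X^\top\|\le\gamma$. Since $\nabla F(Z)Z^\top=\nabla h(x)x^\top+\widetilde X\widetilde X^\top$, it follows that
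$$\|\nabla h(x)\|\|x\|\le2\gamma,\qquad1\le\|Z\|_{\rm op}^2\le\|x\|^2+\gamma .$$
If $\gamma\le1/2$, these give $\|\nabla h(x)\|\le2\sqrt2\,\gamma$. Otherwise, $\|\nabla h(x)\|\le\sqrt2+\rho\le2(\sqrt2+\rho)\gamma$. In both cases $\|\nabla h(x)\|\le2(\sqrt2+\rho)\gamma$, and Jensen's inequality yields
$$\mathbb E\,\mathcal G(Z)\ge\frac{\varepsilon^2}{4(\sqrt2+\rho)^2}=c_\rho Q^{-1/2}.\qquad\square$$
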